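# Limits of Outlier Removal in Camera Location Estimation: Short Base, Real Trouble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well corrupted pairwise directions can be identified when the other directions are noisy. We use the uniform corruption model with $n$ Gaussian camera locations, edge probability $p$, noise level $\sigma\le1/2$ and corruption probability $q$ bounded away from 1. We prove a lower bound on the number of mistakes of every procedure. A polynomial-time procedure that knows the parameters matches it up to logarithmic factors, provided $np\ge\log^{60}n$ and $q,\sigma$ are at least inverse polynomial in $n$. For the spherical noise of Shi and Lerman, the optimal expected number of mistakes is then $q\sigma^2/p$, up to logarithmic factors. For Gaussian noise and fixed $q$, the bounds match up to constants, and separating all accurate directions from all gross outliers has the threshold $\sigma=(p/n)^{1/6}$. The obstruction comes from short baselines. These also give a counterexample to the published guarantee for the AAB statistic, read conditionally on the locations. When $q\to0$, $n^2pq\to\infty$ and $np^2\gg\log n$, the correct noise threshold for that guarantee is $(n^2p)^{-1/3}$.

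## 1. Introduction

A global Structure from Motion pipeline matches keypoints, estimates camera orientations, measures directions between pairs of cameras, and then solves for the camera locations. Wrong matches make some of the directions meaningless, so it is common to screen them before calling a location solver. This paper asks how accurate such screening can be when the uncorrupted directions are noisy.

### 1.1. Previous Works

The LUD [2] and ShapeFit [3] solvers recover locations exactly under limited corruption when the remaining directions are noiseless [3, 4]. The 1DSfM method [5] screens directions through one-dimensional projections.

Shi and Lerman [1] screen by the All-About-that-Base (AAB) statistic, which averages the inconsistency of a direction over the triangles containing it. Their guarantee [1, Theorem 4.1] assumes $n=\Omega(1/(pq\epsilon))$, $np^2(1-q)^2\ge C_0\log n$ and $q+\sigma<C\epsilon/\sqrt{\log n}$. It states that, with high probability, the expected statistic separates every uncorrupted edge from a fraction $1-\epsilon$ of the corrupted edges. To simplify the theory, they replace the Gaussian noise of [2] by noise uniform on a sphere, and they report similar experimental results for both.

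Later, Cycle-Sync [6] established separation by reweighted AAB for noiseless uncorrupted directions. Its authors observed that AAB is unstable on nearly degenerate triangles, and they exclude such triangles. TriDE [7] recovers directions exactly from triangles with two clean sides. The effects of baseline lengths and skewed triangles on location solvers are studied in [8, 9]. We know of no previous work that determines the optimal number of screening mistakes under noise.

### 1.2. Contribution of This Work

We find this optimal number for both noise models. It is governed by one length, the resolution $r$ to which a camera can be located. The table gives the orders of magnitude under the assumptions of Theorem 2. The first row holds up to logarithmic factors and the second up to constants.

| Noise | Resolution $r$ | Mistakes, no margin | Mistakes, fixed angular margin |
|---|---|---|---|
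| Spherical [1] | $\sigma/(np)^2$ | $q\sigma^2/p$ | $q\sigma^3/(n^4p^5)$ |
| Gaussian [2], fixed $q$ | $\sigma/\sqrt{np}$ | $\sigma n^{3/2}p^{1/2}$ | $\sigma^3\sqrt{n/p}$ |

The two models thus have very different limits. For constant $p,q,\sigma$, the classification task in the synthetic experiments of [1] can be solved with polylogarithmically many mistakes among order $n^2$ edges. Under Gaussian noise, no procedure can even remove all gross outliers while keeping all accurate directions. We also locate the noise threshold of naive AAB, which is polynomially small in $n$.

The proofs use several known ideas. Fast estimation from singular densities is classical for a fixed number of parameters [10]. Our lower bound combines Le Cam's two-point method [11] with a planting argument as in [12]. Our procedure starts from spatial ranks [13] and uses fresh data in each iteration, as in [14].

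## 2. Setting for Outlier Removal

The locations $t_1,\dots,t_n$ are i.i.d. $N(0,I_3)$. We write $t_{ij}=t_i-t_j$, and similarly for other configurations. The true directions are $\gamma^*_{ij}=t_{ij}/|t_{ij}|$. Let $U$ be the uniform law on $S^2$. For $v\in S^2$, let $\nu_v$ be the law of $(v+\sigma\varepsilon)/|v+\sigma\varepsilon|$. The noise is *spherical* if $\varepsilon\sim U$ and *Gaussian* if $\varepsilon\sim N(0,I_3)$.

Each pair is an edge of $E$ independently with probability $p$. Each edge independently belongs to $E_b$ with probability $q$, and then $\gamma_{ij}\sim U$. Otherwise it belongs to $E_g$, and $\gamma_{ij}\sim\nu_{\gamma^*_{ij}}$. We set $\gamma_{ji}=-\gamma_{ij}$. The *observation* of a pair is its direction, or the fact that it is not an edge. The law of the error $e_{ij}=\angle(\gamma_{ij},\gamma^*_{ij})$ does not depend on the locations.

A *procedure* sees the observations and keeps or removes each edge, possibly at random. Given a tolerance $\alpha$ and a margin $\eta\in[0,\pi/2]$, it makes a *mistake* when it removes an edge with $e_{ij}\le\alpha$ or keeps an edge with $e_{ij}>\alpha+\eta$. We denote the number of mistakes by $\mathrm{Err}$.

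For spherical noise we take $\alpha=\arcsin\sigma$, the largest error of an uncorrupted edge. The case $\eta=0$ is then the labeling used for the ROC curves in [1, Section 5]. For Gaussian noise, $\alpha\in(0,\pi/4]$ is any fixed angle.

Throughout, $n$ is large, $0<\sigma\le1/2$, $d:=np\ge1$ and $0<q\le q_0$ for a fixed $q_0<1$. The parameters $p,q,\sigma,\eta$ may depend on $n$. Constants $c,C$ and those implicit in $\lesssim$ may depend on $q_0$ and, for Gaussian noise, on $\alpha$.

Set $\beta=1/2$ for spherical noise and $\beta=2$ for Gaussian noise, and define
$$
r=\sigma d^{-1/\beta},\qquad N=n^2pq\,(\alpha+\eta)\,\frac{r^3}{(r+\eta)^2}. \tag{1}
$$

## 3. Procedures for Corruption Reduction

Section 3.1 recalls naive AAB. Sections 3.2 and 3.3 describe the procedure that matches our lower bound.

### 3.1. The Naive AAB Statistic

Let $\Omega(\gamma_1,\gamma_2)$ be the arc of directions of $-(\lambda_1\gamma_1+\lambda_2\gamma_2)$ with $\lambda_1,\lambda_2>0$. Let $I(\gamma;\gamma_1,\gamma_2)$ be the spherical distance from $\gamma$ to this arc. The naive AAB statistic $S(ij)$ is the average of $I(\gamma_{ij};\gamma_{jk},\gamma_{ki})$ over the common neighbors $k$ of $i$ and $j$. Edges above a threshold are removed. The implementation in [1] samples the common neighbors, and its expectation over the sampling is $S(ij)$.

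### 3.2. Scores at a Given Angular Scale

Suppose a predicted direction $u$ is within angle $a$ of the true direction $v$. We want to estimate the correction $P_uv$, where $P_u=I_3-uu^T$. Put $m(a)=\min\{1,(a/\sigma)^\beta\}$.

**Lemma 1.** *For $0<a\le1$ there is an explicit function $\psi_a(\gamma;u)\in u^\perp$ with $\psi_a(-\gamma;-u)=-\psi_a(\gamma;u)$ and $\mathbb E_U\psi_a=0$ such that, whenever $\varphi=\angle(u,v)\le a$,*
$$
|\mathbb E_{\nu_v}\psi_a-P_uv|\lesssim\frac{\varphi^2}a,\qquad
|\psi_a|\lesssim\frac a{m(a)},\qquad
\mathbb E_{\nu_v}|\psi_a|^2+\mathbb E_U|\psi_a|^2\lesssim\frac{a^2}{m(a)}.
$$

The construction is in Appendix A.2. Normalized spherical noise has a density that blows up at the rim of its support. For small $a$, the score uses only measurements near the predicted rim.

### 3.3. The Multiscale Procedure

To *open* a pair means to read its observation. For $g,h\in(\mathbb R^3)^n$, let $\langle g,h\rangle=\frac1n\sum_i g_i\cdot h_i$, with norm $\|\cdot\|$.

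Given an estimate $x$, let $\mathcal P$ be the set of unopened pairs with $|x_{ij}|\ge1/4$. Define
$$
B_{ij}=|x_{ij}|^2I_3-x_{ij}x_{ij}^T,\qquad
(\mathcal Lh)_i=\frac1n\sum_{j:\,ij\in\mathcal P}B_{ij}h_{ij}.
$$
The symmetric operator $\mathcal L$ vanishes on $\mathcal K=\{(sx_i+b)_i:s\in\mathbb R,\ b\in\mathbb R^3\}$.

The operation $\mathrm{Step}(x,a,\tau)$ opens each pair of $\mathcal P$ independently with probability $\tau$. Summing over the edges just opened, it forms
$$
g_i=\frac1{d\tau(1-q)}\sum_j|x_{ij}|^3\,\psi_a\Big(\gamma_{ij};\frac{x_{ij}}{|x_{ij}|}\Big).
$$
The terms are antisymmetric in $i,j$ and perpendicular to $x_{ij}$, so $g\perp\mathcal K$. The operation solves $\mathcal Ly=g$ with $y\perp\mathcal K$ and returns $x+y$. If there is no unique solution, it returns $x$.

For initialization, let $\kappa=\mathbb E_{\nu_v}[\gamma\cdot v]$ and $F(z)=\mathbb E\frac{z-t}{|z-t|}$, where $t\sim N(0,I_3)$.

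**Algorithm 1.** Set $L=\log n$, $\tau_0=L^{-4}$ and $\delta_*=L^{26/\beta}r$.

1. Open each pair independently with probability $\tau_0$. Let $R_i$ be the sum of the opened $\gamma_{ij}$, divided by $(n-1)p\tau_0(1-q)\kappa$. Let $x_i$ minimize $|F(z)-R_i|$ over $|z|\le L$. Set $\delta=L^{-4}$.
2. While $\delta>\delta_*$, replace $x$ by $\mathrm{Step}(x,L^4\delta,\tau_0)$ and halve $\delta$.
3. For spherical noise, keep $ij$ when $\angle(\gamma_{ij},x_{ij})\le\alpha+7\delta_*/|x_{ij}|$. For Gaussian noise, first replace $x$ by $\mathrm{Step}(x,\sigma,1)$, and keep $ij$ when $\angle(\gamma_{ij},x_{ij})\le\alpha+\eta/2$. In both cases, keep edges with $x_{ij}=0$.

The map $F$ is radial, so the minimization is a one-dimensional search. We count this search and the evaluation of explicit one-dimensional integrals as elementary real operations. When $\sigma$ is at least inverse polynomial in $n$, the algorithm solves $O(\log n)$ linear systems and runs in polynomial time.

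## 4. Theoretical Limits for Outlier Removal

**Theorem 1.** *For either noise, every procedure satisfies $\mathbb E[\mathrm{Err}]\ge cN$. If $N\to\infty$, then every procedure satisfies $\Pr(\mathrm{Err}=0)\to0$.*

**Theorem 2.** *Assume $np\ge\log^{60}n$ and $q,\sigma\ge n^{-K}$ for a fixed $K$. Algorithm 1 has the following guarantees, with constants that may also depend on $K$.*

*(a) For spherical noise, $\mathbb E[\mathrm{Err}]\le CN\log^{156}n$.*

*(b) For Gaussian noise and fixed $q$, $\mathbb E[\mathrm{Err}]\le C_qN$.*

Substituting in (1) gives the table of Section 1.2. In particular, under the assumptions of Theorem 2:

- For spherical noise and $\eta=0$, perfect screening has the threshold $q\sigma^2=p$, up to logarithmic factors.
- For spherical noise and fixed $q,\sigma,\eta>0$, the threshold is $p=n^{-4/5}$, up to logarithmic factors.
- For Gaussian noise and fixed $q,\eta>0$, the best probability of perfect screening tends to 1 if $\sigma\ll(p/n)^{1/6}$ and to 0 if $\sigma\gg(p/n)^{1/6}$.

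Naive AAB breaks down at much lower noise. Let $\epsilon_n$ be the fraction of edges of $E_b$ whose statistic is at most $\max_{ij\in E_g}S(ij)$.

**Theorem 3.** *For either noise, assume $np^2/\log n\to\infty$, $n^2pq\to\infty$ and $\sigma\to0$.*

*(a) If $q\to0$ and $\sigma^3n^2p\to0$, then $\epsilon_n\to0$ in probability.*

*(b) If $q\le10^{-3}$ and $\sigma^3n^2p\to\infty$, then $\Pr(\epsilon_n\ge0.14)\to1$. If also $\alpha+\eta\le0.7$, then with probability tending to 1 every threshold on $S$ makes a mistake.*

*The same holds if $S(ij)$ is replaced by its conditional expectation given the graph, the locations and $\gamma_{ij}$, with or without conditioning on $E_b$.*

The parameters $p=1/2$, $q=\sigma=1/\log n$ and $\epsilon=0.1$ satisfy the hypotheses of [1, Theorem 4.1]. By (b), they violate its conclusion when the expectation is conditional on the locations and $\gamma_{ij}$, as it is in the lower estimate of that proof. We make no claim about a reading that also averages over the locations, since it does not concern individual edges of a given scene.

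The failing step is Case 1 of [1, Section 4.1.3], which bounds the displacement of $\Omega$ by the displacement of its endpoints. For a short baseline the endpoints are nearly antipodal, and a small perturbation can swing the arc around the sphere.

### 4.1. Preliminaries

For nonzero vectors $y,y'$,
$$
\Big|\frac y{|y|}-\frac{y'}{|y'|}\Big|\le\frac{2|y-y'|}{|y|},\qquad
\angle(y,y')\le\frac{\pi|y-y'|}{|y|}. \tag{2}
$$

Put $w_i=1+|t_i|$ and $V_{ij}=(w_i+w_j)^3/|t_{ij}|$. Then $V_{ij}\lesssim(1+|t_i+t_j|)^3/|t_{ij}|+|t_{ij}|^2$. The Gaussian vectors $t_i+t_j$ and $t_{ij}$ are independent, so
$$
\Pr(V_{ij}>z)\lesssim z^{-3}. \tag{3}
$$

Next, let $W_{ij}$ be a fixed function of $t_i,t_j$ and the observation of $ij$. Suppose $0\le W_{ij}\le1/\vartheta$, $\mathbb EW_{ij}=1$, and both $\mathbb E[W_{ij}\mid t_i]$ and $\mathbb E[W_{ij}\mid t_j]$ are at most $C$. Let $Z$ be the average of $W_{ij}$ over pairs between two disjoint sets of $n'$ cameras. Disjoint pairs are independent, and pairs sharing one camera have covariance at most $C$. Hence
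$$
\operatorname{Var}Z\le\frac1{n'^2\vartheta}+\frac{2C}{n'}. \tag{4}
$$

We use the squared Hellinger distance $H^2=1-\int\sqrt{ff'}$. It is jointly convex and subadditive over products, and $H^2\le\mathrm{TV}\le\sqrt2H$. The next two lemmas are proved in the Appendix.

**Lemma 2.** *For either noise, $H^2(\nu_u,\nu_v)\lesssim(|u-v|/\sigma)^\beta$ and $\kappa\ge c$. For Gaussian noise, the density of $e_{ij}$ is at most $C$ on $[\alpha/2,\pi]$.*

**Lemma 3.** *Suppose the empirical covariance of $x$ is at least $I_3/2$, and $\frac1n\sum_{j:\,ij\notin\mathcal P}|x_{ij}|^2\le1/4$ for every $i$. For every $g\perp\mathcal K$, the equation $\mathcal Lh=g$ has a unique solution $h\perp\mathcal K$, and*
$$
|h_i|\lesssim|g_i|+\Big(\frac1n\sum_j|x_{ij}|^4\Big)^{1/2}\|g\|.
$$

### 4.2. Proof of Theorem 1

We construct a pair whose correct label changes when one camera moves by a small multiple of $r$. We then show that such pairs occur in the model and that the other observations cannot detect the move.

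#### 4.2.1. An Ambiguous Pair

Let $\omega=r+\eta$, $J_0=[\alpha-\omega,\alpha]$ and $J_1=(\alpha+\eta,\alpha+\eta+\omega]$. For an edge,
$$
\Pr(e_{ij}\in J_b)\gtrsim q(\alpha+\eta)\omega,\qquad b=0,1. \tag{5}
$$
Indeed, the density of $e_{ij}$ is at least $\frac q2\sin\theta$. This proves (5) for $J_1$, since $\alpha+\eta\le3\pi/4$, and for $J_0$ when $\omega\le\alpha$. If $\omega>\alpha$, then $J_0\supseteq[0,\alpha]$, and its probability is at least $(1-q)\Pr(\sigma|\varepsilon|\le\sin\alpha)\ge c$.

Fix $\zeta\in(0,1]$ and set $\ell_1=\zeta r/\omega\le1$. Draw independently:

- a uniform point $y$ of the unit ball, and a length $\ell\in[0,\ell_1]$ with density $3\ell^2/\ell_1^3$;
- a uniformly random orthonormal pair $(\gamma,\gamma')$;
- angles $\theta_0,\theta_1$ with the law of $e_{ij}$ conditioned on $J_0,J_1$ respectively;
- a fair bit $b$.

Let $Q$ be the law of the edge $ij$ with
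$$
t_j=y,\qquad t_i=y+\ell(\gamma\cos\theta_b+\gamma'\sin\theta_b),\qquad\gamma_{ij}=\gamma.
$$
This edge must be kept if $b=0$ and removed if $b=1$. Changing $b$ moves $t_i$ by at most $3\omega\ell_1=3\zeta r$.

Given $b$, the vector $(t_j,t_{ij})$ is uniform on a product of balls of radii $1$ and $\ell_1$. In the model, its density on that set is at least $c$. In both laws, $\gamma_{ij}$ is symmetric about the axis $\gamma^*_{ij}$, with polar angle independent of the locations. By (5), $Q$ therefore has a density $W_{ij}\le1/\vartheta$ with respect to the model law of the pair, where
$$
\vartheta=c\,pq(\alpha+\eta)\omega\,\ell_1^3=c\,\zeta^3N/n^2. \tag{6}
$$
Under $Q$, each of $t_i,t_j$ has a bounded density supported in the ball of radius 2. Thus $W_{ij}$ satisfies the assumptions of (4).

#### 4.2.2. The Main Part of the Proof

Take $M$ disjoint pairs $i_1j_1,\dots,i_Mj_M$. Let $\mathbb P_M$ be the law with density $\prod_kW_{i_kj_k}$ with respect to the model. Under it, these pairs are drawn independently from $Q$ and everything else is generated as before. Section 4.2.3 shows that every procedure satisfies
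$$
\mathbb P_M(\text{no mistake on these }M\text{ edges})\le2^{-M}+C\sqrt{M\zeta^\beta}. \tag{7}
$$

For $M=1$, choose a constant $\zeta$ that makes the right side at most $3/4$. Since $W_{ij}\le1/\vartheta$, each pair is a mistake with probability at least $\vartheta/4$ in the original model. Summing over pairs and using (6) gives $\mathbb E[\mathrm{Err}]\ge cN$.

Now assume $N\to\infty$, and fix $M$ and $\zeta$. Choose disjoint sets $A_1,A'_1,\dots,A_M,A'_M$, each with $\lfloor n/(2M)\rfloor$ cameras. Let $Z_k$ be the average of $W_{ij}$ over $A_k\times A'_k$. The $Z_k$ are independent with mean 1, and their variances tend to 0 by (4) and (6). Hence $Z=\prod_kZ_k\to1$ in $L^1$.

The law with density $Z$ is a mixture of laws $\mathbb P_M$. Therefore
$$
\Pr(\mathrm{Err}=0)\le\mathbb E[Z\mathbf 1_{\{\mathrm{Err}=0\}}]+o(1)\le2^{-M}+C\sqrt{M\zeta^\beta}+o(1).
$$
Letting $n\to\infty$, then $\zeta\to0$, then $M\to\infty$ proves the theorem.

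#### 4.2.3. Proof of Inequality (7)

Compare $\mathbb P_M$ with a second experiment that uses the same latent variables, but generates the observations of all other pairs as if every bit were 0. There the data are independent of the bits. Making no mistake on the $M$ edges amounts to guessing all the bits, which has probability $2^{-M}$.

Condition on the latent variables, including all locations. The other observations are then independent in both experiments, and at most $Mn$ of them have different laws. For such a pair $kl$, the vector $t_{kl}$ changes by at most $6\zeta r$. By (2), Lemma 2 and convexity, its contribution to $H^2$ is at most
$$
Cp\Big(\frac{\zeta r}{\sigma|t_{kl}|}\Big)^\beta.
$$
Since $kl$ is not one of the planted pairs, $t_k$ and $t_l$ are independent with bounded densities. As $\beta<3$, we have $\mathbb E|t_{kl}|^{-\beta}\le C$. The expected total $H^2$ is thus at most $CMd(\zeta r/\sigma)^\beta=CM\zeta^\beta$. The inequalities $\mathrm{TV}\le\sqrt2H$ and $\mathbb EH\le(\mathbb EH^2)^{1/2}$ give (7). ∎

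**Remark (sampled triangles).** Suppose the decision on $ij$ uses at most $s\ge1$ other directions incident to $i$ or $j$, selected using only the graph and independent randomness. For $M=1$, only these directions enter the Hellinger sum, so $\mathbb E[\mathrm{Err}]\ge cN$ holds with $r=\sigma s^{-1/\beta}$ in (1). For spherical noise and $\eta=0$, the bound is $cn^2pq\sigma^2/s^2$. This covers the sampled naive AAB statistic with any preset threshold.

### 4.3. Proof of Theorem 2

A *copy* of the locations is a configuration $\tilde t=(st_i+b)_i$ with scale $s>0$. We discard polynomially many events of probability at most $e^{-cL^2}$. Since $N\ge n^{-C}$, they contribute $o(N)$ to $\mathbb E[\mathrm{Err}]$.

By Gaussian tail bounds and Hoeffding's inequality after truncation, we may assume that $\max_i|t_i|\le L$, that $\frac1n\sum_iw_i^{12}\le C$, and that the empirical covariance of $t$ is at least $\frac34I_3$. The loop has $O(L)$ rounds. By Chernoff's bound, we may also assume that stages 1 and 2 open at most $CnL^{-3}$ pairs at each camera.

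#### 4.3.1. One Refinement Step

Suppose $\max_i|x_i-\tilde t_i|\le\delta\le L^{-4}$ for a copy with scale in $[0.9,1.1]$, and let $28\delta\le a\le1$. Then $x$ has covariance at least $I_3/2$, and $|x_{ij}|\lesssim w_i+w_j\lesssim L$. The pairs outside $\mathcal P$ contribute at most $1/16+C/L$ to the sum in Lemma 3, so that lemma applies.

Condition on the locations and on everything opened so far. Let $x'=\mathrm{Step}(x,a,\tau)$ and $\xi=g-\mathbb Eg$. For $ij\in\mathcal P$, (2) gives $\angle(x_{ij},\gamma^*_{ij})\le7\delta/|x_{ij}|\le a$. By Lemma 1, $\xi_i$ is a sum of independent centered terms, one per pair, with
$$
\text{each term}\lesssim\frac{L^3a}{d\tau\,m(a)},\qquad
\text{total variance}\lesssim\frac{w_i^6a^2}{d\tau\,m(a)}. \tag{8}
$$

Put $h=\tilde t-x$ and $u=x_{ij}/|x_{ij}|$. Then
$$
|x_{ij}|^3P_u\gamma^*_{ij}=\frac{|x_{ij}|}{|\tilde t_{ij}|}B_{ij}h_{ij}=B_{ij}h_{ij}+O(L\delta^2).
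$$
Corrupted edges contribute mean zero, so Lemma 1 gives $|\mathbb Eg_i-(\mathcal Lh)_i|\lesssim L\delta^2/a$.

Write $h=h^\perp+\mu(x-\bar x)+\bar h$, where $h^\perp\perp\mathcal K$ and bars denote averages. Then $|\mu|\le\|h\|/\|x-\bar x\|\le\delta$, and
$$
x+h^\perp=\tilde t'+\mu h,\qquad\text{where }\ \tilde t'=(1-\mu)\tilde t+\mu\bar x-\bar h
$$
is another copy. Applying Lemma 3 to $\mathcal L(y-h^\perp)=g-\mathcal Lh$ yields
$$
|x'_i-\tilde t'_i|\lesssim|\xi_i|+w_i^2\|\xi\|+L^3\delta^2/a. \tag{9}
$$

#### 4.3.2. Initialization and Iteration

Given $t_i$, the vector $R_i$ is a sum of independent terms and has mean $F(t_i)$. Since $d\tau_0\ge L^{18}$, Bernstein's inequality lets us assume $|R_i-F(t_i)|\le L^{-8}$ for all $i$.

For $|z|\le L$,
$$
DF(z)=\mathbb E\,\frac{|z-t|^2I_3-(z-t)(z-t)^T}{|z-t|^3}\succeq cL^{-3}I_3.
$$
To see this, restrict the expectation to $|t|\le1$. There the denominator is at most $(L+1)^3$, and the numerator integrates to at least $cI_3$. Since $|F(x_i)-F(t_i)|\le2L^{-8}$, we get $|x_i-t_i|\le CL^{-5}\le L^{-4}$.

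In a round of the loop, $a=L^4\delta>\delta_*$, so $d\tau_0m(a)\ge L^{22}$. By (8) and Bernstein's inequality, we may assume $\max_i|\xi_i|\le aL^{-7}=\delta L^{-3}$. Then (9) bounds the new error by $C\delta/L\le\delta/2$.

Each round multiplies the scale of the copy by a factor in $[1-\delta,1+\delta]$, so the scale remains $1+O(L^{-4})$. At the end of the loop,
$$
\max_i|x_i-\tilde t_i|\le\delta_*. \tag{10}
$$

#### 4.3.3. Counting Mistakes for Spherical Noise

By (2) and (10), $\angle(\gamma_{ij},x_{ij})$ differs from $e_{ij}$ by at most $7\delta_*/|x_{ij}|$. Thus every edge with $e_{ij}\le\alpha$ is kept, including all of $E_g$.

Every kept edge satisfies $e_{ij}\le\alpha+56\delta_*/|t_{ij}|$. This is trivial if $|t_{ij}|<8\delta_*$, and otherwise it follows from $|x_{ij}|\ge|t_{ij}|/4$.

For a corrupted edge, $e_{ij}$ is independent of the locations and has density at most $\theta$ at angle $\theta$. Also $\Pr(|t_{ij}|\le z)\lesssim z^3$. Since $\delta_*=L^{52}r$ and $r\le\alpha$, the expected number of mistakes is at most
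$$
Cn^2pq\int_\eta^\pi(\alpha+z)\min\{1,(\delta_*/z)^3\}\,dz
\lesssim L^{156}n^2pq\int_\eta^\infty\frac{(\alpha+z)r^3}{(r+z)^3}\,dz
\lesssim L^{156}N.
$$

#### 4.3.4. Counting Mistakes for Gaussian Noise

In the last step, $a=\sigma$, $\tau=1$ and $\delta=\delta_*=L^{13}r$. Since $d\ge L^{60}$, we have $28\delta_*\le\sigma$ and $L^3\delta_*^2/\sigma\le r$. By (8), the terms of $\xi_i$ are $O(r)$ and their total variance is $O(w_i^6r^2)$. Every partial sum of them therefore has fourth moment $O(w_i^{12}r^4)$.

Fix a pair $ij$. Let $\xi^\circ$ be $\xi$ with the terms of this pair deleted, if there are any. By (9), the sum of the location errors of $i$ and $j$ is at most
$$
Y=C\big(|\xi^\circ_i|+|\xi^\circ_j|+(w_i+w_j)^2(\|\xi^\circ\|+r)\big).
$$
Given the locations and the earlier rounds, $Y$ is independent of the observation of $ij$. Since $\|\xi^\circ\|^4\le\frac1n\sum_k|\xi^\circ_k|^4$, its conditional fourth moment is $O(r^4(w_i+w_j)^{12})$.

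Let $z=|e_{ij}-\alpha-\eta/2|$. By (2), a mistake requires $\eta/2\le z\le CY/|t_{ij}|$. Conditioning also on the observation of $ij$, Markov's inequality bounds the probability of the second inequality by $\min\{1,C(rV_{ij}/z)^4\}$. By (3), the average of this bound over the locations is at most $C\min\{1,(r/z)^3\}$.

The density of $e_{ij}$ is bounded on $[\alpha/2,\pi]$, and $e_{ij}<\alpha/2$ implies $z\ge\alpha/2$. The expected number of mistakes is thus at most
$$
Cn^2p\Big(r^3+\int_{\eta/2}^\pi\min\{1,(r/z)^3\}\,dz\Big)\lesssim\frac{n^2p\,r^3}{(r+\eta)^2}.
$$
This is $O(N)$ because $q$ and $\alpha$ are fixed. ∎

### 4.4. Proof of Theorem 3

For a common neighbor $k$, let $\Phi(t_i,t_j,\gamma)=\mathbb E[I(\gamma;\gamma_{jk},\gamma_{ki})\mid t_i,t_j]$. Write $\Phi_{ij}=\Phi(t_i,t_j,\gamma_{ij})$.

Given the graph and $t_i,t_j,\gamma_{ij}$, each version of $S(ij)$ in the theorem is an average of i.i.d. variables in $[0,\pi]$ with mean $\Phi_{ij}$. With probability tending to 1, all pairs have at least $np^2/2$ common neighbors. Hoeffding's inequality then gives $\max_{ij\in E}|S(ij)-\Phi_{ij}|\to0$ in probability.

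The vector $-(|t_{jk}|\gamma_{jk}+|t_{ki}|\gamma_{ki})$ has its direction in $\Omega(\gamma_{jk},\gamma_{ki})$. If $jk,ki\in E_g$, its expected distance from $t_{ij}$ is $O(\sigma(w_i+w_j))$. By (2),
$$
\Phi_{ij}\le e_{ij}+2\pi q+C\sigma V_{ij}. \tag{11}
$$

#### 4.4.1. Below the Threshold

Under (a), (3) and a union bound give $\max_{ij\in E}\sigma V_{ij}\to0$ in probability. Also $\max_{ij\in E_g}e_{ij}=O(\sigma\sqrt{\log n})=o(1)$ with probability tending to 1. By (11), $\max_{ij\in E_g}S(ij)\to0$ in probability.

For a corrupted edge, the law of $(t_i,t_j,\gamma_{ij})$ does not depend on $n$. The function $I$ is bounded, and it is continuous where its last two arguments are linearly independent. Hence $\Phi_{ij}$ converges almost surely to its value $\Phi^0_{ij}$ at $q=\sigma=0$. This value is positive almost surely, because $\gamma_{ij}$ is almost surely not parallel to the plane of $t_i,t_j,t_k$.

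The expected fraction of corrupted edges with $\Phi_{ij}\le z$ therefore has upper limit at most $\Pr(\Phi^0_{ij}\le z)$, which tends to 0 with $z$. Markov's inequality proves (a).

#### 4.4.2. Above the Threshold

First place both cameras formally at the origin. The law of $(\gamma_{jk},\gamma_{ki})$ is then rotation invariant, so $\Phi(0,0,\gamma)$ can be computed with $\gamma\sim U$. The arc $\Omega$ lies in a half great circle. For $z\le\pi/2$, the $z$-neighborhood of a half great circle has area $2\pi(\sin z+1-\cos z)$. Hence, for every $\gamma$,
$$
\Phi(0,0,\gamma)\ge\int_0^{\pi/2}\frac{1-\sin z+\cos z}2\,dz=\frac\pi4.
$$

Now suppose $|t_i|\le\zeta$ and $|t_{ij}|\le\zeta\sigma$. By Lemma 2 and (2), moving $t_j$ to $t_i$ changes the law of $(\gamma_{jk},\gamma_{ki})$ by $O(\zeta^{\beta/2})$ in total variation. Moving both cameras to the origin amounts to translating the Gaussian $t_k$, which costs at most $\zeta$. For a small constant $\zeta$, every such pair therefore satisfies $\Phi_{ij}>0.78$.

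A given pair has these properties, belongs to $E_g$ and has $e_{ij}\le\alpha$ with probability of order $p\sigma^3$. Given either endpoint, this probability is $O(p\sigma^3)$. Apply (4) to the normalized indicator of this event. Since $\sigma^3n^2p\to\infty$, such an edge exists with probability tending to 1.

On the other hand, $\sigma\to0$ and $2\pi q<0.007$. By (3) and (11), all but a vanishing fraction of the corrupted edges satisfy $\Phi_{ij}\le e_{ij}+0.008$. The fraction with $e_{ij}\le0.77$ tends to $(1-\cos0.77)/2>0.141$. All but a vanishing fraction of these rank below the short uncorrupted edge, which proves the first claim of (b). A positive fraction of them have $e_{ij}>0.7$, which proves the second. ∎

## 5. Conclusion

In the uniform corruption model with at least polylogarithmic degree, we determined the optimal number of screening mistakes, up to constants for Gaussian noise with fixed $q$ and up to logarithmic factors for spherical noise. Short baselines limit the removal of gross outliers, although in this model they are measured as accurately as long ones.

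Algorithm 1 serves to show that the lower bound is tight. It uses the model parameters and the Gaussian prior, its logarithmic exponents are not optimized, and we have not tested it numerically. The fast rate for spherical noise comes from a singularity of that noise, so the Gaussian limit is probably the better guide for real data.

It remains open to remove the logarithmic gap for spherical noise and to find the noise threshold of reweighted AAB with all triangles. It would also be useful to treat cameras near a curve or a surface, where short baselines are more frequent.

## A. Appendix

Below, $\Theta=\angle(\gamma,v)$ for $\gamma\sim\nu_v$, and $f(\theta)$ is the density of $\nu_v$ with respect to area at polar angle $\theta$.

### A.1. Proof of Lemma 2

**Spherical noise.** Here $\kappa\ge\cos\alpha\ge\sqrt3/2$. A ray from the origin at angle $\theta<\alpha$ to $v$ meets the sphere of radius $\sigma$ about $v$ at distances $\cos\theta\pm D$, where $D=\sqrt{\sigma^2-\sin^2\theta}$. At both points, its angle with the normal line has cosine $D/\sigma$. Hence
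$$
f(\theta)=\frac{(\cos\theta+D)^2+(\cos\theta-D)^2}{4\pi\sigma D}=\frac{1-\sigma^2+2D^2}{2\pi\sigma D}.
$$
Since $\sigma\le1/2$, this increases with $\theta$ on $[0,\alpha)$. Moreover, $D^2=\sin(\alpha-\theta)\sin(\alpha+\theta)\asymp\sigma(\alpha-\theta)$. The density of $\Theta$ therefore satisfies
$$
2\pi f(\theta)\sin\theta\asymp\big(\sigma(\alpha-\theta)\big)^{-1/2},\qquad\alpha/2\le\theta<\alpha. \tag{12}
$$

Let $\varphi=\angle(u,v)$. The Hellinger bound is trivial if $\varphi>\alpha/4$. Otherwise, at angle $\theta\in(\varphi,\alpha-\varphi)$ from $v$, both $\nu_u$ and $\nu_v$ have density at least $f(\theta-\varphi)$. Their overlap is thus at least
$$
\int_\varphi^{\alpha-\varphi}2\pi f(\theta-\varphi)\sin\theta\,d\theta\ge\Pr(\Theta\le\alpha-2\varphi).
$$
By (12), $H^2\le\mathrm{TV}\lesssim(\varphi/\sigma)^{1/2}$.

**Gaussian noise.** Before normalization, $H^2=1-e^{-|u-v|^2/(8\sigma^2)}$, and normalization cannot increase it. Also,
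$$
f(\theta)=(2\pi\sigma^2)^{-3/2}\int_0^\infty s^2e^{-|s\gamma-v|^2/(2\sigma^2)}\,ds.
$$
This strictly decreases with $\theta$, so $\kappa>0$. Since $\kappa$ is continuous in $\sigma$ and tends to 1 as $\sigma\to0$, it is bounded below on $(0,1/2]$.

For $\theta\ge\alpha/2$, we have $|s\gamma-v|\ge\max\{\sin(\alpha/2),|s-1|\}$. It follows that $f(\theta)\lesssim\sigma^{-2}e^{-\sin^2(\alpha/2)/(4\sigma^2)}\lesssim1$. The corrupted part of the law also has bounded density. ∎

### A.2. Proof of Lemma 1

Fix an even, piecewise polynomial $C^2$ function $\chi$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Choose it nondecreasing on $[-1,0]$, with $\chi'\ge c$ on $[-\frac78,-\frac58]$.

For a profile $k$ chosen below, let $\psi^0(\gamma)=k(\theta)P_u\gamma$, where $\theta=\angle(\gamma,u)$. Set
$$
\psi_a=\psi^0/\lambda,\qquad\lambda=\mathbb E\big[k(\Theta)\cos\Theta+\tfrac12k'(\Theta)\sin\Theta\big].
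$$
Antisymmetry is immediate, and $\mathbb E_U\psi_a=0$ by symmetry about $u$.

Write $v=u\cos\varphi+u'\sin\varphi$ with a unit vector $u'\perp u$. Let $R_s$ be the rotation by angle $s$ from $u$ toward $u'$. For $\gamma_0\sim\nu_u$, set $G(s)=\mathbb E\psi^0(R_s\gamma_0)$, so that $G(\varphi)=\mathbb E_{\nu_v}\psi^0$.

By symmetry, $G(0)=0$ and $G(s)$ is parallel to $u'$. Differentiating and using $\mathbb E[(\gamma_0\cdot u')^2\mid\Theta]=\frac12\sin^2\Theta$ gives $G'(0)=\lambda u'$. Since $P_uv=u'\sin\varphi$, the first estimate of the lemma follows from Taylor's formula once we show
$$
|G''(s)|\lesssim\lambda/a\qquad(0\le s\le a). \tag{13}
$$

**Case 1: Gaussian noise, or spherical noise with $a>\alpha/2$.** Let $A=\max\{a,C_1\sigma\}$ and $k=A^{-1}\chi(|\gamma-u|^2/A^2)$. Then $|\psi^0|\le1$ and $|G''|\lesssim A^{-2}$.

The integrand defining $A\lambda$ is bounded, and it equals $\cos\Theta$ when $|\gamma_0-u|^2\le A^2/2$. By (2) and Markov's inequality, this condition fails with probability $O(C_1^{-2})$. For a large constant $C_1$, we get $A\lambda\ge\kappa/2$. This gives (13) and $|\psi_a|\lesssim A\lesssim a/\sqrt{m(a)}$, which implies the other two estimates.

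**Case 2: spherical noise with $a\le\alpha/2$.** Let $k(\theta)=\sigma^{-1}\chi((\theta-\alpha)/a)$. On its support $\theta\asymp\sigma$, so $|\psi^0|\lesssim1$. Both $k$ and $k'$ are nonnegative on $[0,\alpha]$. By (12),
$$
\lambda\gtrsim\frac1a\Pr\Big(\frac{5a}8\le\alpha-\Theta\le\frac{7a}8\Big)\gtrsim\frac{m(a)}a.
$$

Along the path $s\mapsto R_s\gamma_0$, we have $|\theta'|\le1$ and $\theta''=(1-\theta'^2)\cot\theta$. The second derivative of $\psi^0$ along this path is therefore $O(a^{-2})$. For $s\le a$, both $\psi^0$ and this derivative vanish unless $\Theta\ge\alpha-2a$, an event of probability $O(m(a))$. Thus $|G''|\lesssim m(a)/a^2$, which proves (13).

Finally, the support of $\psi^0$ has probability $O(m(a))$ under $\nu_v$, and $O(\sigma a)=O(m(a))$ under $U$. Together with $|\psi_a|\lesssim1/\lambda\lesssim a/m(a)$, this proves the other two estimates. ∎

### A.3. Proof of Lemma 3

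Translate $x$ to have mean zero, and let $\Sigma$ be its covariance. Let $h\perp\mathcal K$, and let $\mathbb E$ denote averaging over independent uniform indices $i,j$. Write
$$
x_{ij}\times h_{ij}=(x_i\times h_i+x_j\times h_j)-(x_i\times h_j+x_j\times h_i).
$$
The second bracket has mean zero given either index, so it is orthogonal to the first. Put $T=\mathbb E\,x_ih_i^T$. Then
$$
\tfrac12\mathbb E|x_{ij}\times h_{ij}|^2\ge\mathbb E|x_i\times h_j|^2+\|T\|_F^2-(\operatorname{tr}T)^2\ge\|h\|^2.
$$
Here we used $\operatorname{tr}T=\langle x,h\rangle=0$ and $(\operatorname{tr}\Sigma)I_3-\Sigma\succeq I_3$.

Since $|h_{ij}|^2\le2|h_i|^2+2|h_j|^2$, the pairs outside $\mathcal P$ contribute at most $\|h\|^2/2$ to the left side. Thus $\langle h,\mathcal Lh\rangle\ge\|h\|^2/2$. It follows that $\mathcal L$ is invertible on $\mathcal K^\perp$, and the solution satisfies $\|h\|\le2\|g\|$.

Finally, $\frac1n\sum_jx_{ij}x_{ij}^T\succeq\Sigma$ implies $\frac1n\sum_jB_{ij}\succeq I_3$. Hence $D_i:=\frac1n\sum_{j:\,ij\in\mathcal P}B_{ij}\succeq\frac34I_3$. The identity
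$$
D_ih_i=g_i+\frac1n\sum_{j:\,ij\in\mathcal P}B_{ij}h_j
$$
and the Cauchy–Schwarz inequality give the stated bound. ∎
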